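# SHARP LOSS OF DERIVATIVES FOR EFFICIENT SELECTIONS IN CONVEX VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

Working Paper, January 2027

## Preface

We study convex vector optimization problems with $m$ parameters and closed upper images. The optimal values of the weighted sums are assumed to be of class $C^s$ in the parameter, uniformly over an open set of weights. The question is how smoothly an efficient point can then be chosen.

If $s>m$, almost every weight in that set gives a selection of every order of smoothness below $(s-m)/2$. Examples with two objectives show that no selection need have order above $\max\{1,(s-m)/2\}$. A continuously differentiable selection is guaranteed if and only if $s>m+2$. For $m\ge2$ there is a problem with $s=m+2$ that has no such selection on any open set. Yet its perturbation map is continuous, and Tanino's formula for the contingent derivative holds at all but at most two points of each efficient set.

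## Contents

1. Introduction
2. Smoothness assumption and preliminary results
3. Smooth selections of the perturbation map
4. Weighted-sum solutions with large derivatives
5. Perturbation maps without smooth selections
6. Conclusion

References

## 1. Introduction

Let $P\subset R^p$ be a pointed closed convex cone. For a parameter $u\in R^m$, consider the problem

$$P\text{-minimize } f(x,u)\quad\text{subject to } x\in X(u). \tag{1.1}$$

Put $Y(u)=f(X(u),u)$. The perturbation map is

$$W(u)=\mathrm{Min}_PY(u)=\{y\in Y(u)\mid Y(u)\cap(y-P)=\{y\}\}. \tag{1.2}$$

A *selection* of $W$ is a function with $y(u)\in W(u)$ throughout its domain.

For jointly convex problems, Tanino [14] gave conditions for the semicontinuity of $W$. He also proved the following formula for its contingent derivative:

$$DW(\hat u,\hat y)(u)=\mathrm{Min}_PDY(\hat u,\hat y)(u). \tag{1.3}$$

It holds when $\hat u\in\mathrm{int\,dom}\,Y$, $Y\subset W+P$ near $\hat u$, and $\hat y$ is normally minimal ([14], Theorems 5.1 and 5.2). Normal minimality means that every nonzero inner normal to $Y(\hat u)+P$ at $\hat y$ lies in the interior of the dual cone $P^*$.

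Formula (1.3) describes the velocities of efficient points at one parameter value. We ask whether these velocities can be assembled into a smooth selection. With one objective, $W$ is the optimal value function, so the answer depends only on the smoothness of that function. To isolate the effect of several objectives, we assume that the scalar value functions

$$w_\mu(u)=\inf\{\langle\mu,y\rangle\mid y\in Y(u)\} \tag{1.4}$$

are of class $C^s$, uniformly over an open set of weights $\mu$. Under the assumptions of Section 2, and for any cone of dimension at least two, we obtain the following answer.

| Order $\gamma\ge1$ | A local $C^\gamma$ selection always exists | It can fail to exist |
|---|---|---|
| not an integer | $s\ge2\gamma+m$ | $s<2\gamma+m$ |
| an odd integer | $s>2\gamma+m$ | $s\le2\gamma+m$ |
| an even integer | $s>2\gamma+m$ | $s<2\gamma+m$ |

The negative results concern all selections, including those whose weights vary with $u$. They hold on every open subset of the parameter domain, except when $m=\gamma=1$, where they hold near one point. The case $s=2\gamma+m$ with $\gamma$ even is left open.

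Formula (1.3) was developed further in [13] and [10]. Coderivative formulas appear in [1], and second-order formulas in [3]. These results concern derivatives at a given point of the graph. Smooth branches of solutions are usually obtained from the implicit function theorem under nondegeneracy conditions [7].

For maps with compact convex values, the Steiner point is linear in the support function and so loses no derivatives; see [5] for differentiable selections of this kind. However, that point need not be efficient. Kiselman [9] studied a different loss of smoothness, between a convex function and its marginal function. We know of no earlier sharp result on the passage from the functions (1.4) to selections of $W$.

## 2. Smoothness assumption and preliminary results

Let $t=\ell+\alpha$, where $\ell\ge0$ is an integer and $0\le\alpha<1$. For a function on an open cube $J$, let $\|\varphi\|_{t,J}$ be the largest of the supremum norms of its derivatives of orders $0,\dots,\ell$ and, if $\alpha>0$, of the $\alpha$-Hölder constants of those of order $\ell$. For vector functions we take the maximum over components. We omit $J$ when the domain is $R^m$.

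A function is of class $C^t$ if it has $\ell$ continuous derivatives and this norm is locally finite. In particular, $C^1$ means continuously differentiable. The letters $c$ and $C$ denote positive constants which may change from line to line. Since our questions are local, we fix $\Omega=(-1,1)^m$.

**Convexity Assumption (CA).** The graph of $X$ is convex, and $f$ is $P$-convex in $(x,u)$.

**Smoothness Assumption (SA$_s$).**

(1) $Y(u)+P$ is nonempty and closed for $u\in\Omega$.

(2) There is an open ball $\Lambda\subset\mathrm{int}\,P^*$ such that $w_\mu\in C^s$ for $\mu\in\Lambda$ and $\sup_{\mu\in\Lambda}\|w_\mu\|_{s,\Omega}<\infty$.

Under (CA), each $Y(u)+P$ is convex ([14], Proposition 2.1). The function $w_\mu(u)$ is concave in $\mu$. No smoothness in $\mu$ is assumed, so the efficient sets may have corners and flat pieces.

We need two classical interpolation inequalities.

**Lemma 2.1.** If $s>0$ and $\varphi\in C^s(R^m)$ has compact support, then

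$$\|\varphi\|_0\le C\|\varphi\|_s^{m/(s+m)}\|\varphi\|_{L^1}^{s/(s+m)}, \tag{2.1}$$

$$\|\varphi\|_t\le C\|\varphi\|_0^{1-t/s}\|\varphi\|_s^{t/s}\qquad(0\le t\le s). \tag{2.2}$$

(Proof). Take a smooth compactly supported kernel with integral one and vanishing moments of orders $1,\dots,\lfloor s\rfloor$. Convolution at scale $\tau$ and Taylor's formula give
$$\|\varphi\|_0\le C\tau^s\|\varphi\|_s+C\tau^{-m}\|\varphi\|_{L^1}.$$
Optimizing over $\tau>0$ proves (2.1). For (2.2), see [8], Appendix A. ∎

We also use two standard theorems.

- *Alexandrov's theorem* [6]. A finite concave function on an open ball has a second-order Taylor expansion at almost every point.
- *The Azuma–Hoeffding inequality* [2]. A sum of $k$ martingale differences, each bounded by $C$, exceeds $\varepsilon k$ in absolute value with probability at most $2\exp(-\varepsilon^2k/(2C^2))$.

## 3. Smooth selections of the perturbation map

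The positive result is obtained by keeping the weight fixed.

**Theorem 3.1.** Assume (CA) and (SA$_s$) with $s>m$, and put $\sigma=(s-m)/2$. For almost every $\mu\in\Lambda$ the following hold:

(1) For every $u\in\Omega$, the function $\langle\mu,\cdot\rangle$ has a unique minimizer $y_\mu(u)$ on $Y(u)$, and $y_\mu(u)\in W(u)$.

(2) The selection $y_\mu$ is of class $C^\gamma$ for $0\le\gamma<\sigma$. It is of class $C^\sigma$ if $\sigma$ is not an integer.

(Proof). The function $H(\mu)=\int_\Omega w_\mu(u)\,du$ is finite and concave on $\Lambda$. Fix a point $\mu$ at which it has a second-order expansion. Let $e$ be a coordinate vector of $R^p$, and let $\chi\ge0$ be smooth with compact support in $\Omega$. For large $j$, put $\tau_j=2^{-j}$, $\theta_j=\tau_j^{(s+m)/2}$ and

$$F_j=\chi\,\frac{w_{\mu+\theta_je}-w_\mu}{\theta_j},\qquad R_j=\chi\,(2w_\mu-w_{\mu+\theta_je}-w_{\mu-\theta_je}).$$

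Concavity gives $R_j\ge0$, so $\|R_j\|_{L^1}\le C\theta_j^2$ by the choice of $\mu$. Also $\|R_j\|_s\le C$. Hence $\|R_j\|_0\le C\tau_j^s$ by (2.1).

After multiplication by $\chi$, both one-sided partial derivatives of $w_\mu$ along $e$ lie between $F_j$ and $F_j+R_j/\theta_j$. They therefore have a common value $F$, and

$$\|F-F_j\|_0\le C\tau_j^\sigma,\qquad \|F_j\|_s\le C\theta_j^{-1}=C\tau_j^{\sigma-s}.$$

By (2.2),

$$\|F_{j+1}-F_j\|_t\le C\tau_j^{\sigma-t}\qquad(0\le t\le s). \tag{3.1}$$

Thus $F\in C^\gamma$ for $\gamma<\sigma$.

Suppose that $\sigma=\ell+\alpha$ with $0<\alpha<1$, and choose $\sigma<t<\min\{s,\ell+1\}$. By (3.1), the increment of an $\ell$th derivative of $F$ over a distance $\delta$ is at most

$$C\delta^\alpha+C\sum_j\min\{\tau_j^\alpha,\ \tau_j^{\sigma-t}\delta^{t-\ell}\}\le C\delta^\alpha .$$

Here the sum is split at $\tau_j=\delta$. Hence $F\in C^\sigma$.

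Since $e$ and $\chi$ were arbitrary, for each $u\in\Omega$ the concave function $\mu'\mapsto w_{\mu'}(u)$ has all partial derivatives at $\mu$. It is therefore differentiable there, and its gradient is the unique minimizer of $\langle\mu,\cdot\rangle$ on the closed convex set $Y(u)+P$ ([12], Theorem 25.2 and Corollary 23.5.3). As $\mu\in\mathrm{int}\,P^*$, this point belongs to $W(u)$. The regularity proved for $F$ gives (2). ∎

**Remark 3.1.** Let $s>m+2$ and $\hat y=y_\mu(\hat u)$. Every $v\in DY(\hat u,\hat y)(u)$ satisfies $\langle\mu,v\rangle\ge\nabla w_\mu(\hat u)u$, with equality for $v=\nabla y_\mu(\hat u)u$. So the derivative of $y_\mu$ belongs to both sides of (1.3), even without normal minimality.

## 4. Weighted-sum solutions with large derivatives

We now take two objectives, with weights $(g,1-g)$ for $0\le g\le1$. If $w(u,g)$ is the optimal value, its derivative $w_g$ is the difference $y_1-y_2$ at the optimal point. Put

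$$|||w|||=\sup_{0\le g\le1}\|w(\cdot,g)\|_{s,\Omega}+\sup_{\Omega\times[0,1]}|w_g|.$$

Our aim in this section is to keep this norm bounded while making $w_g(\cdot,g)$ large in $C^\gamma$ for *every* $g$.

**Definition 4.1.** Given $m$ and $s$, a number $\gamma\ge1$ is called *excessive* if $\gamma>(s-m)/2$, or if $\gamma=(s-m)/2$ and $\gamma$ is an odd integer. The second case is called *critical*.

Fix an excessive $\gamma$. In the critical case put $\beta=\gamma+m$. Otherwise choose
$$\max\{m,(s+m)/2\}<\beta<\gamma+m.$$
In both cases $\beta>m$ and $2\beta\ge s+m$.

We shall build $-w_{gg}$ by repeatedly splitting a bump function of $u$ into narrower bumps. Iterative splitting of second derivatives goes back to Ornstein [11]. Our splitting rule is the refinement equation for B-splines; see [4] for these functions.

**The bumps.** Fix an integer $r\ge s+\gamma+3$. Let $\psi$ be the density of the sum of $r$ independent uniform vectors in $[0,1]^m$. It is a tensor-product B-spline of class $C^{r-2}$ with support $[0,r]^m$. Let $K\ge3$ be an integer. Separating the first base-$K$ digits of the uniform vectors gives

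$$\psi=\sum_{d\in\mathcal D}q_d\psi_d,\qquad \psi_d(u)=K^m\psi(Ku-d), \tag{4.1}$$

where $\mathcal D=\{0,\dots,r(K-1)\}^m$, $q_d>0$ and $\sum q_d=1$. Put $L=K^\beta$ and $b=2|\mathcal D|+9$. Since $\beta>m$, we can fix $K$ so large that

$$2b\le L. \tag{4.2}$$

**The pattern.** We divide $[0,1]$ into $b$ intervals with labels in $\mathcal D$. Let
$$d^1=(r-1)e_1,\qquad d^2=0,\qquad d^3=2re_1,\qquad \lambda=\tfrac14\min_i q_{d^i}.$$
In the middle of $[0,1]$ place a block of nine intervals of length $\lambda$, labelled in order by

$$d^1,d^2,d^3,\ d^2,d^3,d^1,\ d^3,d^1,d^2. \tag{4.3}$$

To the left of the block place one interval for each $d\in\mathcal D$, and to the right place their mirror images. Choose their lengths so that the label $d$ occupies total length $q_d$. Write $d(\tau)$ for the label at $\tau$.

Each label in (4.3) has mean position five. Thus the set occupied by any label has barycentre $1/2$, and

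$$\int_0^1(\psi_{d(\tau)}-\psi)\,d\tau=0,\qquad \int_0^1\tau(\psi_{d(\tau)}-\psi)\,d\tau=0. \tag{4.4}$$

The order in (4.3) matters for the critical case. There $\gamma$ is odd, so the form
$$B(\varphi,\varphi')=\int(\partial_1^\gamma\varphi)\,\varphi'\,du$$
is antisymmetric on compactly supported $C^\gamma$ functions.

**Lemma 4.1.** In the critical case,

$$\kappa:=\iint_{0<\tau'<\tau<1}B(\psi_{d(\tau')},\psi_{d(\tau)})\,d\tau'\,d\tau>0 .$$

(Proof). Pairs with both points outside the block cancel under $(\tau',\tau)\mapsto(1-\tau,1-\tau')$. Pairs with one point outside cancel on reflecting that point.

Within the block, $d^1$ precedes $d^2$ in five pairs and follows it in four. The same holds for $(d^2,d^3)$ and $(d^3,d^1)$. The support of $\psi_{d^3}$ is disjoint from the other two supports, so $\kappa=\lambda^2B(\psi_{d^1},\psi_{d^2})$.

The supports of $\psi_{d^1}$ and $\psi_{d^2}$ overlap only where $v=Ku_1-r+1\in[0,1]$. There the first factor of $\psi_{d^1}$ is a positive multiple of $v^{r-1}$. Its $\gamma$th derivative is positive for $v>0$, so $\kappa>0$. ∎

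**The iteration.** We partition $[0,1]$ into *pieces* of level $j$, each carrying a bump $K^{jm}\psi(K^ju-\nu)$ with $\nu\in Z^m$. At level zero there is one piece, carrying $\psi$.

Take a piece of level $j-1$, with length $l$ and index $\nu$. Divide it into $M_j=\lceil lL^j\rceil$ equal *cells*, and divide each cell as an affine copy of the pattern. The resulting intervals are pieces of level $j$. The one with label $d$ receives the index $K\nu+d$.

The cells have length at most $L^{-j}$, and consequently $M_j\le\lceil L\rceil$. The number $N_j$ of pieces satisfies $N_j\le b(L^j+N_{j-1})$. By (4.2) and induction,

$$N_j\le2bL^j. \tag{4.5}$$

Let $\rho_j(g)$ be the bump carried by the piece of level $j$ containing $g$. We suppress the variable $u$ and set

$$\xi_j(g)=\int_0^g\rho_j(\tau)\,d\tau,\qquad h_j(g)=\int_0^g(\xi_j(\tau)-\tau\psi)\,d\tau .$$

By (4.4), both $\xi_j-\xi_{j-1}$ and $h_j-h_{j-1}$ vanish at the endpoints of every cell of step $j$. For $0\le t\le r-2$, the $C^t$ norm of a bump of level $j$ is comparable to $K^{j(m+t)}$. Therefore

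$$\|\xi_j(g)-\xi_{j-1}(g)\|_t\le CL^{-j}K^{j(m+t)}, \tag{4.6}$$

$$\|h_j(g)-h_{j-1}(g)\|_s\le CL^{-2j}K^{j(m+s)}\le C .$$

The function $h_k$ and its $g$-derivative $h_k'$ vanish at $0$ and $1$. Extend $h_k$ with period one. Summing the last two estimates gives

$$\|h_k(g)\|_s\le Ck,\qquad\|h_k'(g)\|_0\le C. \tag{4.7}$$

Moreover, $\psi+h_k''\ge0$ for almost every $g$.

**Lemma 4.2.** For large $k$ there are a number $\theta_k\ge0$ and a union $E_k$ of at most $N_k$ closed intervals, with measure $|E_k|\le Ce^{-ck}$, such that

$$\max\{\|h_k'(g)\|_\gamma,\ \|h_k'(g+\theta_k)\|_\gamma\}\ge ck\qquad\text{for }g\in[0,1]\setminus E_k .$$

(Proof). Since $h_k'(g)=\xi_k(g)-g\psi$ on $[0,1]$, it suffices to estimate $\xi_k$.

a) Suppose that the case is not critical. Choose $\beta<\beta'<\gamma+m$ and put $\theta_k=K^{-k\beta'}$. Let $E_k$ consist of those $g$ for which $[g,g+\theta_k]$ contains the right endpoint of a piece of level $k$. By (4.5), $|E_k|\le2bK^{k(\beta-\beta')}$. For any other $g\in[0,1]$,

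$$\|\xi_k(g+\theta_k)-\xi_k(g)\|_\gamma=\theta_k\|\rho_k(g)\|_\gamma\ge cK^{k(m+\gamma-\beta')}.$$

This grows exponentially, which is more than we need.

b) In the critical case $L=K^{m+\gamma}$, and we take $\theta_k=0$. Regard $g$ as uniformly distributed on $[0,1]$, with the filtration given by the pieces. Put
$$S_j(g)=B(\xi_j(g),\rho_j(g)).$$
Antisymmetry shows that $S_0=0$ and that $S_j$ is constant on each piece of level $j$. Since the bumps are probability densities, $|S_k(g)|\le\|\xi_k(g)\|_\gamma$.

On a cell $[g_0,g_0+\Theta]$ of step $j$ we have $\xi_j(g_0)=\xi_{j-1}(g_0)$, and so

$$S_j-S_{j-1}=B\big(\xi_{j-1}(g_0),\rho_j(g)-\rho_{j-1}(g)\big)+B\big(\xi_j(g)-\xi_j(g_0),\rho_j(g)\big). \tag{4.8}$$

By (4.6) with $t=\gamma+1$, the function $\partial_1^\gamma\xi_{j-1}(g_0)$ has Lipschitz constant at most $CK^j$ in $u$. The two probability densities in the first term are supported in a common cube of side $rK^{1-j}$. Hence that term is bounded by $C$. The second term is bounded by $C\Theta K^{j(m+\gamma)}\le C$.

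The first term has mean zero on the cell, by (4.4). By scaling, the second has mean $\kappa\Theta L^{j-1}$. All cells in a given piece of level $j-1$ have the same length, so this is the conditional mean of (4.8). It is positive by Lemma 4.1. If $M_j\ge2$, then $\Theta\ge L^{-j}/2$, and the conditional mean is at least $\kappa/(2L)$.

We next count the steps with $M_j\ge2$. Let $\pi_j$ be the length of the piece of level $j$ containing $g$, divided by the length of its cell. The variables $\pi_j$ are independent and identically distributed, with finitely many positive values. The mean of $\log(1/\pi_j)$ is the entropy of a distribution on $b$ points, so it is at most $\log b\le\log L-\log2$.

The piece of level $k$ containing $g$ has length $\prod_{j\le k}(\pi_j/M_j)\le L^{-k}$. By the Azuma–Hoeffding inequality,

$$\sum_{j\le k}\log M_j\ \ge\ k\log L-\sum_{j\le k}\log(1/\pi_j)\ \ge\ \tfrac12k\log2$$

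outside a set of measure at most $Ce^{-ck}$. Since $M_j\le\lceil L\rceil$, at least $ck$ steps then have $M_j\ge2$. Thus the conditional means of (4.8) add up to at least $ck$.

Apply the same inequality to the centred increments (4.8). With a smaller $c$, we obtain $S_k\ge ck$ outside a set of measure at most $Ce^{-ck}$. Let $E_k$ be the union of the closed pieces on which this fails. ∎

One exceptional weight could still give a smooth selection. We remove all exceptions by the familiar device of random translation.

**Lemma 4.3.** There is an integer $N$, independent of $k$, with the following property. For all large $k$ there exist $\omega_1,\dots,\omega_{2N}\in R$ such that

$$\max_i\|h_k'(g+\omega_i)\|_\gamma\ge ck\qquad\text{for every }g\in R.$$

(Proof). Regard $E_k$ as a subset of the circle $R/Z$, and choose $\omega_1,\dots,\omega_N$ independently and uniformly. If the sets $E_k-\omega_i$ have a common point, then an endpoint of one of them lies in all the others. By (4.5), this has probability at most
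$$4NbL^k(Ce^{-ck})^{N-1}.$$
Fix $N$ with $e^{c(N-1)}>L$. For large $k$ the probability is less than one, so some choice gives an empty intersection. Put $\omega_{N+i}=\omega_i+\theta_k$ and apply Lemma 4.2. ∎

**Proposition 4.1.** Let $\gamma$ be excessive, $J\subset\Omega$ an open cube, and $M>0$. There is a $C^\infty$ function $Q(u,g)$, concave in $g$, such that $|||Q|||\le1$ and

$$\|Q_g(\cdot,g)\|_{\gamma,J}\ge M\qquad\text{for every }g\in[0,1].$$

(Proof). Choose maps $T_1,\dots,T_{2N}$, each a dilation followed by a translation, such that the cubes $T_i^{-1}([-1,r+1]^m)$ are disjoint and lie in $J$. These maps do not depend on $k$. Define

$$Q^k(u,g)=-\sum_{i=1}^{2N}\Big[\tfrac12g^2\psi(T_iu)+k^{-1}h_k\big(T_iu,\sqrt k\,g+\omega_i\big)\Big].$$

This function is concave in $g$, because $\psi+h_k''\ge0$. By (4.7), $|||Q^k|||\le C$. On the $i$th cube only the $i$th summand is nonzero. Hence Lemma 4.3 gives

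$$\|Q^k_g(\cdot,g)\|_{\gamma,J}\ge c\sqrt k-C\qquad(0\le g\le1).$$

Both $Q^k$ and $Q^k_g$ are locally Lipschitz in $g$ with values in $C^{r-2}$, and $r-2\ge\max\{s,\gamma\}+1$. A sufficiently fine mollification in $(u,g)$ therefore changes the two estimates arbitrarily little. It also preserves concavity in $g$. Divide by a constant and take $k$ large. ∎

## 5. Perturbation maps without smooth selections

A selection might avoid the large derivatives of Section 4 by changing its weight. We prevent this by giving the efficient curve a dense set of corners.

Throughout this section $P=R^2_+$. We may assume $s\ge2$, since every $\gamma\ge1$ is excessive for $s=2$, and an example for $s=2$ serves for smaller $s$.

Let $\mathcal V_0$ be the set of $C^\infty$ functions on $\overline\Omega\times[0,1]$ with $w_{gg}<0$. Let $\mathcal V$ be its closure in the norm $|||\cdot|||$. Then $\mathcal V$ is a complete metric space. Each $w\in\mathcal V$ is concave in $g$, and $w$ and $w_g$ are continuous. Define

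$$Y_w(u)=\{y\in R^2\mid gy_1+(1-g)y_2\ge w(u,g)\text{ for all }g\in[0,1]\},$$

and put $W_w(u)=\mathrm{Min}_PY_w(u)$.

**Lemma 5.1.** Let $w\in\mathcal V$.

(1) The optimal value for the weight $(g,1-g)$ is $w(u,g)$. Moreover, $Y_w(u)=W_w(u)+P$ and

$$W_w(u)=\{(w+(1-g)w_g,\ w-gw_g)(u,g)\mid0\le g\le1\}. \tag{5.1}$$

(2) For a sufficiently large constant $C_0$, the map $u\mapsto W_w(u)+C_0|u|^2(1,1)$ on $\Omega$ is the perturbation map of a problem satisfying (CA) and (SA$_s$).

(Proof). Identify $y$ with the affine function $g\mapsto gy_1+(1-g)y_2$. Then $Y_w(u)$ is the set of affine majorants of $w(u,\cdot)$, ordered pointwise on $[0,1]$.

Any majorant can be lowered until it touches the graph. It is then a tangent line, or it lies above the tangent line at an endpoint. A majorant lying below a tangent line has the same value and slope at the point of tangency, so the two coincide. Thus the minimal majorants are exactly the tangent lines. This proves (1).

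Since $s\ge2$, the function $\bar w=w+C_0|u|^2$ is convex in $u$ for large $C_0$. Take $f(x,u)=x$, with $X(u)=Y_{\bar w}(u)$ on $\Omega$ and $X(u)=\emptyset$ elsewhere. The graph of $X$ is convex and its values are closed. Condition (2) of (SA$_s$) follows by homogeneity in the weight. ∎

The translation in (2) does not affect the smoothness of selections, so it suffices to work with $W_w$. By (5.1), the compact set $W_w(u)$ depends continuously on $(w,u)$ in the Hausdorff metric.

**Proposition 5.1.** Let $\gamma$ be excessive, $w\in\mathcal V$, and $M,\varepsilon>0$. Let $J$ and $I$ be open cubes with $\overline J\subset I\subset\Omega$. There exist $\tilde w\in\mathcal V$ and $C^\infty$ maps $z_a:J\to R^2$, $0\le a\le1$, such that:

(1) $|||\tilde w-w|||<\varepsilon$, and $\tilde w=w$ for $u\notin I$.

(2) The graphs of the $z_a$ are disjoint, and all their $u$-derivatives are continuous in $(a,u)$.

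(3) $\|z_a\|_{\gamma,J}>M$ for every $a$.

(4) Every $C^1$ selection of $W_{\tilde w}$ along a segment in $J$ coincides there with one $z_a$.

(Proof). Approximate $w$ by an element of $\mathcal V_0$. Add a small multiple of the function in Proposition 4.1, with the lower bound there chosen sufficiently large. We obtain $v\in\mathcal V_0$, as close to $w$ as we wish, such that

$$\|v_g(\cdot,a)\|_{\gamma,J}>2M\qquad(0\le a\le1). \tag{5.2}$$

Let $A:[0,1]\to[0,1]$ be obtained by joining many equal, rescaled copies of the Cantor function. It is continuous, nondecreasing, onto, and uniformly as close to the identity as we wish. The values that it takes on nondegenerate intervals are dense. Hence the increasing function
$$G(a)=|\{\tau\in[0,1]\mid A(\tau)<a\}|$$
has a dense set of jumps. Put

$$v^A(u,g)=v(u,0)+\int_0^gv_g(u,A(\tau))\,d\tau .$$

Since $v$ is smooth, $|||v^A-v^{A_1}|||\le C\sup|A-A_1|$ for any continuous $A_1:[0,1]\to[0,1]$. Taking $A_1$ smooth with positive derivative shows that $v^A\in\mathcal V$. Taking the identity shows that $v^A$ is close to $v$.

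Let $\chi$ be a smooth cutoff, fixed in advance, with $0\le\chi\le1$, support in $I$, and $\chi=1$ on $J$. Then $\tilde w=(1-\chi)w+\chi v^A$ belongs to $\mathcal V$. It satisfies (1) if the approximations are close enough.

Write $\rho=-v_{gg}>0$. For $u\in J$, formula (5.1) and Fubini's theorem show that the efficient point with weight $g$ is $z_a(u)$, where $a=A(g)$ and

$$z_{a,1}(u)-z_{a,2}(u)=v_g(u,a),\qquad z_{a,2}(u)=v(u,0)+\int_0^a\rho(u,a')G(a')\,da' . \tag{5.3}$$

This gives (2), and (3) follows from (5.2).

Finally, let $y(\tau)=z_{a(\tau)}(u(\tau))$ be a $C^1$ selection along an affinely parametrized segment. The first equation in (5.3) and the implicit function theorem show that $a(\cdot)$ is $C^1$. Suppose that it is not constant. By density of the jumps, there is an interior point $\tau_0$ at which $\dot a(\tau_0)\ne0$ and $a_0=a(\tau_0)\in(0,1)$ is a jump of $G$. By the second equation, the one-sided derivatives of $y_2$ at $\tau_0$ differ by

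$$|\dot a(\tau_0)|\,\rho(u(\tau_0),a_0)\,\big(G(a_0+)-G(a_0-)\big)>0 .$$

This contradiction proves (4). ∎

We can now prove the two lower bounds.

**Theorem 5.1.** For every $m\ge1$ and $s>0$ there is a problem with $P=R^2_+$, satisfying (CA) and (SA$_s$), with the following property. For every excessive $\gamma>1$, its perturbation map has no $C^\gamma$ selection on any nonempty open set.

(Proof). Fix an excessive $\gamma>1$, an open cube $J$ with $\overline J\subset\Omega$, and an integer $M$. Let $\mathcal C$ be the uniform closure of
$$\{y\in C^\gamma(J;R^2)\mid\|y\|_{\gamma,J}\le M\}.$$
By the Arzelà–Ascoli theorem, $\mathcal C$ is compact, and its elements are $C^1$ because $\gamma>1$. The bounds on derivatives and Hölder constants pass to the limit, in the sense of distributions for the highest derivatives when $\gamma$ is an integer. Hence each $C^\infty$ element of $\mathcal C$ has norm at most $M$.

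Let $\mathcal E$ be the set of $w\in\mathcal V$ for which $W_w$ has a selection in $\mathcal C$. It is closed, by compactness of $\mathcal C$ and (5.1). It does not contain the function $\tilde w$ of Proposition 5.1. Indeed, every $C^1$ selection of $W_{\tilde w}$ on $J$ is some $z_a$, which is smooth and has norm greater than $M$. Thus $\mathcal E$ is nowhere dense.

Let $J$ range over cubes with rational vertices and $M$ over the positive integers. Let $\gamma$ range over the rational excessive numbers greater than one. By Baire's theorem, some $w\in\mathcal V$ avoids all the resulting sets $\mathcal E$. Every excessive $\gamma>1$ is at least as large as one of these rational numbers. Lemma 5.1 completes the proof. ∎

For $\gamma=1$ this argument fails, because a uniform limit of functions bounded in $C^1$ need not be $C^1$. We instead keep the corners unchanged on thin sets of parameters.

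**Theorem 5.2.** If $s\le m+2$, there is a problem with $P=R^2_+$, satisfying (CA) and (SA$_s$), such that:

(1) If $m\ge2$, then $W$ has no $C^1$ selection on any nonempty open set.

(2) If $m=1$, then $W$ has no $C^1$ selection on any neighborhood of $0$.

(Proof). The number $\gamma=1$ is excessive. We first sharpen Proposition 5.1 for this value.

For each $a$ there is a point of $J$ at which a component of $z_a$, or one of its first partial derivatives, exceeds $M$ in absolute value. By continuity in $a$ and compactness, finitely many points suffice for all $a$. Through each of them draw a short segment in every coordinate direction. Join these by finitely many further segments to form a compact connected set $Z\subset J$.

Suppose that $w'\in\mathcal V$ agrees with $\tilde w$ on $Z\times[0,1]$. By parts (2) and (4) of the proposition, a $C^1$ selection $y$ of $W_{w'}$ on $J$ agrees with a single $z_a$ on $Z$. Therefore

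$$\|y\|_{1,J}>M. \tag{5.4}$$

Let $m\ge2$. List the open cubes with rational vertices and closure in $\Omega$ as $I_1,I_2,\dots$, each occurring infinitely often. Start with any $w^0\in\mathcal V$. At step $k$, the closed set $Z_1\cup\dots\cup Z_{k-1}$ is nowhere dense, so some subcube of $I_k$ avoids it. Apply the construction above to $w^{k-1}$ in that subcube, with $M=k$ and $\varepsilon=2^{-k}$. Call the results $w^k$ and $Z_k$.

The limit $w\in\mathcal V$ agrees with $w^k$ on $Z_k\times[0,1]$. By (5.4), every $C^1$ selection of $W_w$ on $I_k$ has norm greater than $k$. But a $C^1$ selection on an open set has finite norm on some cube in the list, and that cube occurs infinitely often. This is a contradiction.

For $m=1$, use the disjoint intervals $I_k=(2^{-k-1},2^{-k})$. A $C^1$ selection near $0$ would have uniformly bounded norms on $I_k$ for large $k$, again contradicting (5.4). In both cases Lemma 5.1 gives the required problem. ∎

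**Remark 5.1.** The examples are well behaved in the sense of [14]. By (5.1), $W$ is continuous with nonempty compact values on $\Omega$, and $Y=W+P$. An efficient point other than those given by $g=0$ and $g=1$ has only strictly positive supporting weights. It is therefore normally minimal, and (1.3) holds there.

**Remark 5.2.** The examples transfer to any pointed closed convex cone $P\subset R^p$ of dimension at least two. Choose a plane $V$ meeting $P$ in a two-dimensional cone, and a linear isomorphism $T:R^2\to V$ with $T(R^2_+)=P\cap V$. With $f(x,u)=Tx$, the perturbation map becomes $TW$. The upper image $TW(u)+P$ is closed, and the value function for $\mu$ is the original one for $T^*\mu$. Together with Theorem 3.1, this proves the table in Section 1.

**Remark 5.3.** The restrictions in Theorem 5.2 cannot be removed within the class $\mathcal V$.

1) "$C^1$" cannot be replaced by "Lipschitz". Put $\zeta(u)=w(u,1)-w(u,0)$ and
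$$y_2(u)=\max_{0\le g\le1}\{w(u,g)-g\zeta(u)\},\qquad y_1=y_2+\zeta. \tag{5.5}$$
This map is Lipschitz. By the mean value theorem it represents a tangent line, so it is a selection.

2) For $m=1$ there is always a $C^1$ selection on some interval. For rational $g_1<g_2$ in $[0,1]$, let $Z$ be the closed set of $u$ for which $w(u,\cdot)$ is affine on $[g_1,g_2]$. Let $\eta(u)$ be the corresponding secant slope. If some $Z$ contains an interval, the secant lines give a $C^1$ selection there.

Otherwise every $\eta(Z)$ is meagre, because the critical values of $\eta$ form a compact null set and $\eta$ is a local homeomorphism at its other points. Also, $w(u,\cdot)$ is not affine for some $u$. We can therefore choose a constant $\zeta$ outside all the sets $\eta(Z)$, with $w_g(u,1)<\zeta<w_g(u,0)$ on some interval. On that interval the maximizer in (5.5) is interior and unique. Hence (5.5) is a selection, and it is $C^1$ by the envelope theorem.

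## 6. Conclusion

Under (CA) and (SA$_s$) with $s>m$, almost every fixed weight in $\Lambda$ gives an efficient selection of every order below $(s-m)/2$. Among orders at least one, no other way of selecting efficient points can guarantee an order above this value, even with two objectives. In particular, for cones of dimension at least two, a local $C^1$ selection is guaranteed exactly when $s>m+2$.

The table in Section 1 settles every order $\gamma\ge1$ except the equality $s=2\gamma+m$ with $\gamma$ an even integer. There the form $B$ is symmetric, so the proof of Lemma 4.2 does not apply, and we do not know the answer.
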